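# The Resolution Limit of Topology Learning in a Sampled Network of Cyclostationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn a network from cyclostationary data start from a continuous-time model and are run on samples. This article determines what the samples can reveal. We consider $m$ nodes of order $l$, with bounded in-degree and a small-gain stability margin. The inputs are independent Gaussian processes of period $T$ whose unknown covariances lie between fixed positive bounds. All nodes are sampled pointwise at a small interval $\Delta\le T$ for a duration $\tau\gtrsim\log m$. Up to a constant factor in $\tau$, the weakest coupling for which recovery of the directed graph can be guaranteed is of order
$$(\Delta/q)^{l}+\Delta^{2l}+\sqrt{(\log m)/\tau},$$
where $q/\Delta$ is the lowest harmonic of the sampling rate within $1/\tau$ of a multiple of $1/T$. A polynomial-time algorithm that knows $T$ attains this limit. A period equal to a whole number of samples is therefore the worst case: it raises the floor from $\Delta^{2l}$ to $\Delta^l$. The undirected topology escapes this effect. Its exponent is $2l$ up to an arbitrarily small loss, which is optimal when $l=1$ or $T/\Delta$ is an integer.

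## I. INTRODUCTION

Buildings, power grids and rotating machines are networks of interacting subsystems, and the loads that drive them repeat in time. Topology learning asks which subsystems act directly on which. In its passive form, studied here, only the nodal time series are available.

For stationary inputs, Wiener filters identify the moral graph [4], and their phase generically removes its spurious edges [5]. Spectral factorization gives conditions for recovering directions [6]. Doddi, Talukdar, Deka and Salapaka [1] treat cyclostationary inputs by lifting, and [2] allows some latent nodes. Records of length logarithmic in the number of nodes are known to suffice for white inputs [7]. They also suffice for coloured stationary inputs in discrete time, given a lower bound on the imaginary parts of the Wiener filters [3].

The physical model in [1], [2] is a differential equation. The guarantees are proved for its Tustin discretization, which does not describe the law of the samples. It is classical that sampling can obscure continuous-time dynamics [8], and the consequences for network reconstruction and Granger causality are studied in [9], [10]. With white inputs the ambiguity disappears above a Nyquist-type rate [9]. Sensitivity to the ratio of period to sampling interval has been found for channel capacity [11]. We know of no earlier matching upper and lower bounds on what sampling costs when learning a network with cyclostationary inputs.

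Cyclostationarity changes this cost. For a stationary input, the aliased part of a nodal signal is uncorrelated with its low-frequency part, so it contributes only its power, of order $\Delta^{2l}$. A cyclostationary input correlates frequencies that differ by a multiple of $1/T$. If $k/\Delta$ is such a multiple, the $k$-th alias contributes its amplitude, of order $(\Delta/k)^l$. We show that this larger error is unavoidable, and determine how long a record must be to average it out.

The tools adapt familiar ideas. We use windowed spectral estimates [12], an iteration in the spirit of Wilson's factorization [13], and $\ell^1$ selection as in [14]. The averaging over periods is an $L^2$ form of the Denjoy–Koksma argument [15]. The lower bounds use the flatness parametrization of inputs [16].

Section II gives the model and shows that some quantitative bound on the inputs is necessary. Section III states the main theorems and proves the upper bounds. Section IV constructs networks that cannot be told apart. Section V concludes, and two longer proofs are in the Appendix.

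### Notation

- $C,c$ are positive constants that depend only on the parameters $l,d,\gamma,\kappa$ below, and may change between occurrences.
- $\|x\|_{\mathbb Z}$ is the distance from $x$ to $\mathbb Z$.
- A polynomial $S$ also denotes the operator $S(\partial)$. Operators are identified with their kernels.
- $H^2$ is the space of Fourier transforms of $L^2(0,\infty)$, and $P_+$ is the orthogonal projection onto it. Recall that $\int KK'\,d\omega=0$ for $K,K'\in H^2$.
- For a stable proper rational $K$, $K(t)$ is the impulse response of $K-K(\infty)$, and $\|K\|_*:=|K(\infty)|+\int_0^\infty(1+t)|K(t)|\,dt$.

## II. SAMPLED LINEAR DYNAMICAL SYSTEM WITH CYCLOSTATIONARY INPUTS

### A. Cyclostationary inputs

Fix $\kappa>1$. The inputs $p_1,\dots,p_m$ are independent centred Gaussian generalized processes. The covariance operator $Q_i$ of $p_i$ on $L^2(\mathbb R)$ commutes with the shift by $T$ and satisfies
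$$\kappa^{-1}I\preceq Q_i\preceq\kappa I.\tag{1}$$
The period need not be minimal. White noise has $Q_i=I$, and for a stationary input (1) bounds the spectral density. The $Q_i$ are unknown, and no smoothness or mixing is assumed.

### B. The network

Fix integers $l\ge1$, $d\ge2$ and a margin $\gamma\in(0,1/2]$. The nodes obey, in steady state,
$$S_i(\partial)x_i=\sum_{j\ne i}b_{ij}x_j+p_i ,\tag{2}$$
with $S_i$ real and monic of degree $l$. The *directed graph* has an edge $j\to i$ when $b_{ij}\neq0$. The *topology* is this graph with directions forgotten. We write (2) as $Mx=p$ and put $G=M^{-1}$. Row $i$ of $M$ is $M_i=Se_i-b$, abbreviated $(S,b)$.

A row is *admissible* if the roots of $S$ lie in $\{\operatorname{Re}s\le-\gamma,\ |s|\le1/\gamma\}$ and
$$\|b\|_1\le(1-\gamma)\min_\omega|S(\mathrm i\omega)| .$$
Our class consists of the networks whose rows are admissible and have at most $d$ nonzero couplings each. For an RC network ($l=1$), the last inequality says that a fraction at least $\gamma$ of each node's conductance goes to ground. In [1] there is no such leak, which makes $M(0)$ singular. The model in [2] allows one.

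For two rows at the same node put
$$\operatorname{dist}(M_i^\circ,M_i):=\sum_j|S^\circ b^\circ_j-Sb_j| ,$$
where $|\cdot|$ sums the absolute values of the coefficients. On admissible rows this pseudometric is bounded by a constant $\delta_0$ and is comparable to $\|b^\circ-b\|_1+|S^\circ-S|\,\|b\|_1$.

**Lemma 2.1.** *Let all rows of $M$ be admissible, not necessarily sparse.*

*(a) $\sum_k\|s^nG_{jk}\|_*\le C$ for $n\le l$, and $\sum_{k\ne j}\|s^nG_{jk}\|_*\le C$ for $n\le2l$. Also $\sum_k|G_{jk}(t)|\le Ce^{-ct}$, and $\sum_k|s^lG_{jk}(s)-1_{j=k}|\le C/|s|$ for $|s|\ge C$.*

*(b) Let $M_i^\circ$ be admissible and within distance $\delta$ of $M_i=(S,b)$, and let $u=M_i^\circ G$. Then*
$$u=\frac{S^\circ}{S}e_i+YG,\qquad Y=b-b^\circ+\frac{S^\circ-S}{S}\,b,\tag{3}$$
*and $\|YG(s)\|_1\le C\delta(1+|s|)^{-l}$ for $\operatorname{Re}s\ge0$. Moreover $\|u_i\|_*\le C$, $\sum_{k\ne i}\|u_k\|_*\le C\delta$, and $|\partial^nu_k(t)|\le C_ne^{-ct}$ for all $n$ and $t>0$.*

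*Proof.* On $\mathcal D=\{\operatorname{Re}s\ge-c\}\cup\{|s|\ge C\}$ we have $|S_i(s)|\asymp(1+|s|)^l$ and $\sum_j|b_{ij}|\le(1-\gamma/2)|S_i(s)|$. The Neumann series for $G$ therefore bounds its absolute row sums by $C(1+|s|)^{-l}$. The identity
$$S_jG_{jk}=1_{j=k}+\sum_nb_{jn}G_{nk}$$
then gives the off-diagonal bound $C(1+|s|)^{-2l}$, the behaviour at infinity, and (3). On $\mathcal D$ we also have $\|Y\|_1\le C\delta$. The time-domain bounds follow by inverting the Laplace transform along $\partial\mathcal D$, a bounded contour in $\operatorname{Re}s\le-c$. ∎

### C. Sampling

The data are the vectors $x(k\Delta)$ with $0\le k\Delta\le\tau$. In [1] the period is a whole number of samples, and the input spectra need only be positive definite. Under such assumptions the samples do not distinguish between typical networks.

**Theorem 2.1.** *Let $T\in\Delta\mathbb Z$. Let (2) be any stable network with a node $i$ for which $G_{1i},\dots,G_{mi}$ are linearly independent over $\mathbb R$. Let $(y(k))_{k\in\mathbb Z}$ be any centred Gaussian sequence in $\mathbb R^m$, cyclostationary with period $T/\Delta$, whose covariance operator $C_y$ is bounded and boundedly invertible. Then there are inputs as in Section II-A, for some finite $\kappa$, under which $(x(k\Delta))$ has the law of $y$.*

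*Proof.* Let $\chi=\det M$, and let $\mathcal T:L^2\to\ell^2(\mathbb Z;\mathbb R^m)$ be the bounded map from input $i$ to the samples. For $\psi\in C_c^\infty(-\Delta/2,\Delta/2)$, the input $\chi(\partial)\psi$ produces $x_j=(\chi G_{ji})(\partial)\psi$. Only the sample at time $0$ can be nonzero. It can be any vector, because the polynomials $\chi G_{ji}$ are independent. Summing translates shows that $\mathcal T$ is onto.

Let $\mathcal T^+=\mathcal T^*(\mathcal T\mathcal T^*)^{-1}$. Give the other nodes white inputs so weak that their contribution $C_0$ to the sample covariance satisfies $C_0\preceq C_y/2$. Put
$$Q_i=\mathcal T^+(C_y-C_0)\mathcal T^{+*}+I-\mathcal T^+\mathcal T .$$
This operator is bounded, bounded below and $T$-periodic, and $\mathcal TQ_i\mathcal T^*+C_0=C_y$. ∎

**Remark 1.** The independence holds for almost all parameters on any graph in which node $i$ reaches every node. Indeed, it is a Zariski-open condition, and it holds on a spanning tree with pairwise coprime $S_j$. All these networks generate the same family of sample laws, however small $\Delta$ is. From now on $\kappa$ is fixed.

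## III. LEARNING THE STRUCTURE FROM SAMPLED DATA

### A. The resolution limit

Let $\beta_{\rm dir}$ be the infimum of the $\beta$ for which some estimator returns the directed graph with probability at least $3/4$, for all inputs in the class and all networks in the class whose nonzero couplings have modulus at least $\beta$. The estimator may know $l,d,\gamma,\kappa,\Delta,T$. Define $\beta_{\rm top}$ in the same way for the topology. Put
$$q_\tau:=\min\Big\{k\ge1:\ \Big|\frac k\Delta-\frac aT\Big|\le\frac1\tau\text{ for some }a\in\mathbb Z\Big\},$$
$$\varepsilon(\tau):=\Big(\frac{\Delta}{q_\tau}\Big)^l+\Delta^{2l}+\sqrt{\frac{\log m}{\tau}} .$$
Let $\rho=T/\Delta$. If $\tau\le2T$ then $q_\tau=1$. If $q=q_\tau\ge2$, then Dirichlet's approximation theorem and the minimality of $q$ give
$$q\le\tau/T,\qquad |q\rho-a|\le1/q,\qquad\gcd(a,q)=1 .\tag{4}$$

**Theorem 3.1.** *Let $m\ge3$, $\Delta\le c$, $T\ge\Delta$ and $\tau\ge C\log m$. Then*
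$$c\,\varepsilon(16\tau)\ \le\ \beta_{\rm dir}\ \le\ C\,\varepsilon(\tau/4l).$$
*Given $T$, Algorithm 1 estimates every coupling within $C\varepsilon(\tau/4l)$ with probability at least $1-m^{-2}$. For fixed $l,d,\gamma,\kappa$, its running time is polynomial in $m$ and $\tau/\Delta$.*

**Theorem 3.2.** *Under the same assumptions, let $\varepsilon_2=\Delta^{2l}+\sqrt{(\log m)/\tau}$. For every $\eta>0$ we have $\beta_{\rm top}\le C_\eta\varepsilon_2^{1-\eta}$, with an estimator that does not use $T$. If $l=1$ or $T\in\Delta\mathbb Z$, then $\beta_{\rm top}\ge c\varepsilon_2$.*

**Remark 2.** As $\tau\to\infty$, the resolution $\beta_{\rm dir}$ has order $(\Delta/q)^l+\Delta^{2l}$ if $T/\Delta$ is rational with denominator $q$. It has order $\Delta^{2l}$ if $T/\Delta$ is irrational. In the setting of [1], where $q=1$, the topology can be resolved to nearly $\Delta^{2l}$, but the directions only to $\Delta^l$.

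**Remark 3.** Directed edges of strength $\beta\ge C\Delta^l$ can be learned from a record of length $C\beta^{-2}\log m$, even if this is a small fraction of one period. For $\beta<c\Delta^l$, (4) shows that at least $c\Delta\beta^{-1/l}$ full periods are necessary. If $\rho$ is an integer plus the golden ratio, then $q_\tau\ge\tau/(3T)$. For $\beta\ge C\Delta^{2l}$, the optimal record length in that case has order
$$\beta^{-2}\log m+T\Delta\beta^{-1/l}\qquad(\beta<c\Delta^l).$$

We now prove the upper bounds. The lower bounds are proved in Section IV.

### B. Cross-spectra of residuals

Let $q$ be either $1$ or $q_{\tau/4l}$, and put $\varepsilon=(\Delta/q)^l+\varepsilon_2$. Fix a real $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_2=1$, and an integer $1\le\Lambda\le\tau/4$. For $\omega\in\Lambda^{-1}\mathbb Z$ in the band $\mathcal B=[-\Lambda,\Lambda)$, define the window
$$f_{v,\omega}(t)=\Lambda^{-1/2}\phi\big((t-v)/\Lambda\big)e^{-\mathrm i\omega t}.$$
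The residual of a candidate row against $f=f_{v,\omega}$ is
$$z(M_i^\circ)=\Delta\sum_k\Big[(S^\circ(-\partial)f)(k\Delta)\,x_i(k\Delta)-f(k\Delta)\sum_jb_j^\circ x_j(k\Delta)\Big].$$

Let $\nu$ be the law of $v_0+T(J_1+\dots+J_l)$. Here $v_0$ is uniform on $[0,\tau/2]$, each $J_r$ is uniform on $\{0,\dots,q-1\}$, and all are independent. By (4), every window with $v$ in the support of $\nu$ lies in $[0,\tau]$. Put
$$\Gamma(M_i^\circ,M_j')(\omega)=\int z(M_i^\circ)\,\overline{z(M_j')}\,d\nu(v),$$
$$D_k(\omega)=\int\langle Q_kf_{v,\omega},f_{v,\omega}\rangle\,d\nu(v)\in[\kappa^{-1},\kappa].$$
Extend both to $\mathcal B$ as step functions, and set $D_k=1$ outside $\mathcal B$.

**Lemma 3.1.** *With probability at least $1-m^{-2}$, the following hold for all admissible rows $M_i^\circ,M_j'$, with $u=M_i^\circ G$ and $u'=M_j'G$.*

*(a) On $\mathcal B$,*
$$\Big|\Gamma(M_i^\circ,M_j')-\sum_ku_kD_k\overline{u_k'}\Big|\le\frac C\Lambda\sum_k\|u_k\|_*\|u_k'\|_*+C\Lambda^{4l}\varepsilon .\tag{5}$$

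*(b) Suppose that $i\ne j$, that both rows are within $\delta$ of the true rows, and that $b^\circ_{ij}=b'_{ji}=0$. Then (5) holds with $\varepsilon_2+\delta\Delta^l$ in place of $\varepsilon$.*

*(c) $\Gamma$ is $C\Lambda^{4l}$-Lipschitz in the coefficients of each row, in the $\ell^1$ norm.*

*Proof.* See the Appendix. ∎

The next lemma converts a small residual into a small parameter error.

**Lemma 3.2.** *Let $M_i=(S,b)$ be a true row, and let $M_i^\circ$ be admissible and within $\delta$ of it, with $\|b^\circ\|_1\le\|b\|_1$. Suppose $u=M_i^\circ G$ satisfies $\|u_k\|_2\le\sigma$ for all $k\ne i$. Then for every $W\ge C$,*
$$\operatorname{dist}(M_i^\circ,M_i)\le C(W^l\sigma+\delta/W).$$

*Proof.* Let $\varsigma=W^l\sigma+\delta/W$. By (3) and Lemma 2.1(a), for $k\ne i$ and $\omega\in[W,2W]$,
$$(\mathrm i\omega)^lu_k(\mathrm i\omega)=b_k-b_k^\circ+O(\delta/W).$$
Hence $|b_k-b_k^\circ|\le C\varsigma$. Since $b$ is $d$-sparse and $\|b^\circ\|_1\le\|b\|_1$, it follows that $\|b^\circ-b\|_1\le C\varsigma$. Therefore
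$$(S^\circ-S)G_{ik}=u_k+\sum_j(b_j^\circ-b_j)G_{jk}$$
has $L^2$ norm at most $C\varsigma$ for $k\ne i$.

If $b=0$ we are done. Otherwise choose $k$ with $|b_k|\ge\|b\|_1/d$. We have
$$s^lSG_{ik}=b_k+O(\|b\|_1/|s|),$$
so $|G_{ik}(\mathrm i\omega)|\ge c\|b\|_1$ on a fixed interval of large frequencies. Equivalence of norms on polynomials of degree less than $l$ gives $|S^\circ-S|\,\|b\|_1\le C\varsigma$. ∎

### C. Learning algorithm for the directed graph

Let $\mathcal S$ be an $\varepsilon$-net of the admissible polynomials. Let $\mathcal H$ be the finite set of step functions on the frequency grid with values in a $\Lambda^{-1}$-net of $[\kappa^{-1},\kappa]$, extended by $1$ outside $\mathcal B$. The constants $\Lambda$ and $C_1$ are fixed in the proof.

**Algorithm 1.**

*Input:* the samples and $q$. *Output:* estimated couplings and a directed graph.

1. Set $M'=(s+1)^lI$ and $\delta=\delta_0$.
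2. While $\delta\ge C_1\varepsilon$, do the following.
   - For each $i$, put $\delta_i=1$ and $\delta_j=\delta$ for $j\ne i$. Minimize $\|b^\circ\|_1$ over $h\in\mathcal H$ and admissible $M_i^\circ$ with $S^\circ\in\mathcal S$, subject to $\operatorname{dist}(M_i^\circ,M_i')\le2\delta$ and
$$\big\|P_+\big[1_{\mathcal B}\,\big(h\,\Gamma(M_i^\circ,M_j')-1_{i=j}\big)\big]\big\|_2\le\Lambda^{-1/3}\delta_j\quad\text{for all }j.\tag{6}$$
   - Replace all rows of $M'$ by the minimizers, and halve $\delta$.
3. Return the $b'_{ij}$, and the edges with $|b'_{ij}|>C_1\varepsilon$.

*Proof of the upper bound in Theorem 3.1.* Work on the event of Lemma 3.1. We show by induction that every row of $M'$ is within $\delta$ of the true row. The constants $C$ below do not depend on $\Lambda$, and $C_1$ is chosen last.

Let $U=M'G$ and $V=U^{-1}=MM'^{-1}$. Lemma 2.1(b) applies to the rows of both. For a candidate row within $3\delta$ of $M_i$, let $u=M_i^\circ G$, and define on the whole frequency axis
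$$E_j=h\sum_ku_kD_k\overline{U_{jk}}-1_{i=j}.$$
Outside $\mathcal B$ we have $|E_j|\le C\delta_j/|\omega|$. On $\mathcal B$, apply (5) with $\sum_k\|u_k\|_*\|U_{jk}\|_*\le C\delta_j$. If $C_1$ is large enough in terms of $\Lambda$, these two bounds give
$$\big\|E_j-1_{\mathcal B}\big(h\,\Gamma(M_i^\circ,M_j')-1_{i=j}\big)\big\|_2\le C\Lambda^{-1/2}\delta_j .\tag{7}$$

*Feasibility.* The true row has $u=e_i$. Choose $h$ with $|hD_i-1|\le C/\Lambda$. Then
$$E_j=(\overline{U_{ji}}-1_{i=j})+(hD_i-1)\overline{U_{ji}}.$$
The first term is orthogonal to $H^2$. The second is supported in $\mathcal B$ and has norm at most $C\Lambda^{-1/2}\delta_j$. So the left side of (6) is at most $C\Lambda^{-1/2}\delta_j$.

Now move $S$ to a nearest point of $\mathcal S$ and multiply $b$ by $1-C\varepsilon$. The row stays admissible and moves by at most $C\varepsilon$. By Lemma 3.1(c), it satisfies (6) when $\Lambda$ and $C_1$ are large. Hence the program is feasible, and its minimizer has $\|b^\circ\|_1\le\|b\|_1$.

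*Contraction.* The minimizer satisfies $\|P_+E_j\|_2\le C\Lambda^{-1/3}\delta_j$, by (6) and (7). In matrix form, $E+e_i=h\,uDU^*$ with $D=\operatorname{diag}(D_k)$. Multiplying by $V^*$ gives
$$h\,u_kD_k=\overline{V_{ki}}+\sum_jE_j\overline{V_{kj}} .$$
Let $k\ne i$, multiply by $\overline{u_k}$, and integrate. The first term vanishes because $V_{ki},u_k\in H^2$. In the sum, $E_j$ may be replaced by $P_+E_j$ because $V_{kj}u_k\in H^2$. Hence
$$\kappa^{-2}\|u_k\|_2\le\sum_j\|P_+E_j\|_2\|V_{kj}\|_*\le C\Lambda^{-1/3}\delta ,$$
where the term $j=i$ uses $\|V_{ki}\|_*\le C\delta$.

By Lemma 3.2, the new row is within $C(W^l\Lambda^{-1/3}+W^{-1})\delta$ of the truth. Choosing first $W$ and then $\Lambda$ makes this at most $\delta/2$, which completes the induction. At termination each coupling has error less than $C_1\varepsilon$. The graph is therefore correct when $\beta\ge2C_1\varepsilon$.

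*Running time.* For fixed $S^\circ$ and $h$, the function inside $P_+$ is specified by $2\Lambda^2$ numbers that are affine in $b^\circ$. The minimization is then a second-order cone program of size polynomial in $m$. There are $O(m\varepsilon^{-l}\log(1/\varepsilon))$ such programs, and $\varepsilon\ge\tau^{-1/2}$. Numerical errors of order $\varepsilon$ are absorbed by the estimates above. ∎

### D. Deciding adjacency below the resolution of the directed graph

The first-order effect of aliasing is confined to pairs that are already adjacent, as Lemma 3.1(b) shows. This permits a finer test.

*Proof of the upper bound in Theorem 3.2.* Run Algorithm 1 with $q=1$. Its rows are within $\delta_*=C\varepsilon_2^{1/2}$ of the truth. Fix a small $\theta>0$, and recompute $\Gamma$ with $q=1$ and $\Lambda=\lceil\varepsilon_2^{-2\theta}\rceil$. Both events of Lemma 3.1 hold with probability at least $7/9$.

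Declare $i,j$ non-adjacent if there are admissible rows $M_i^\circ,M_j^\circ$, within $\delta_*$ of the estimated rows, such that
$$b_{ij}^\circ=b_{ji}^\circ=0,\qquad\sup_{\mathcal B}|\Gamma(M_i^\circ,M_j^\circ)|\le C\Lambda^{4l}\varepsilon_2 .$$
If $i,j$ are non-adjacent, the true rows pass this test by Lemma 3.1(b).

Conversely, suppose some rows pass. Put $u=M_i^\circ G$, $u'=M_j^\circ G$, and
$$N=\|u_j\|_2+\|u_i'\|_2,\qquad F=u_jD_j\overline{u_j'}+u_iD_i\overline{u_i'} .$$
By (3), $u_i$ and $u_j'$ are bounded and bounded away from zero in the right half-plane. So $g_1=u_j/u_j'$ and $g_2=u_i'/u_i$ lie in $H^2$, and
$$\frac{F}{D_i|u_i|^2}=\frac{D_j|u_j'|^2}{D_i|u_i|^2}\,g_1+\overline{g_2}.$$
Integrating against $\overline{g_1}$ bounds $\|g_1\|_2$ by $C\|F\|_2$. The same bound for $\|g_2\|_2$ follows, so $N\le C\|F\|_2$.

In the rest of this proof, constants may depend on $\theta$. The Gagliardo–Nirenberg inequality on the half-line [17] bounds the supremum of any fixed derivative of a function by $C$ times the $(1-\theta/2)$-th power of its $L^2$ norm, provided sufficiently high Sobolev norms are bounded. Together with the exponential decay in Lemma 2.1(b), it gives
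$$|\partial^nu_j(t)|+|\partial^nu_i'(t)|\le CN^{1-\theta}e^{-ct},\qquad n\le l .\tag{8}$$
Thus $\|u_j\|_*+\|u_i'\|_*\le CN^{1-\theta}$, and $|F|\le CN^{1-\theta}/|\omega|$.

On $\mathcal B$ we use Lemma 3.1(b). The terms $k\notin\{i,j\}$ contribute only $O(\delta_*^2)=O(\varepsilon_2)$. Hence
$$N\le C\Lambda^{4l+1}\varepsilon_2+C\Lambda^{-1/2}N^{1-\theta}.$$
If the second term on the right is the larger one, then $N\le C\varepsilon_2$. In either case $N\le C\varepsilon_2^{1-(8l+2)\theta}$.

Finally, (3) gives $b_{ij}=\lim_{s\to\infty}s^lu_j(s)=\partial^{l-1}u_j(0+)$, and likewise for $b_{ji}$. By (8), both have modulus at most $C_\eta\varepsilon_2^{1-\eta}$ when $\theta$ is small enough. Stronger edges are therefore never missed. ∎

## IV. RESULTS ON INDISTINGUISHABLE NETWORKS

In this section $S=(s+1)^l$, $b=1/4$, and $\beta$ is small. Nodes that are not mentioned are isolated and have white inputs. In Sections IV-B and IV-C we build networks A and B in the class, with different graphs and all nonzero couplings at least $\beta$, whose samples have *identical* laws. No estimator can succeed on both with probability $3/4$.

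### A. Perturbations hidden between the samples

Let $0<\lambda\le1$ and $\mathcal E=\lambda\mathbb Z+[-\lambda/4,\lambda/4]$. Choose anchors $\alpha_n$ with $|\alpha_n-n\lambda|\le\lambda/4$. Given a function $g$, let $y_n$ solve $Sy_n=0$ with the same value and first $l-1$ derivatives as $g$ at $\alpha_n$. With $\sigma(t)=t^{l-1}e^{-t}/(l-1)!$ for all real $t$,
$$g(t)-y_n(t)=\int_{\alpha_n}^t\sigma(t-v)\,(Sg)(v)\,dv .\tag{9}$$

Let $\varphi$ be smooth, supported in $[-3/4,3/4]$, and such that its integer translates sum to $1$. Define
$$\mathcal J_\alpha g(t)=\sum_n\varphi(t/\lambda-n)\,y_n(t),$$
and write $\mathcal J$ when $\alpha_n=n\lambda$. Then $\mathcal J_\alpha g=g$ at the anchors, and $S\mathcal J_\alpha g=0$ on $\mathcal E$. By (9), for $r\in\{1,2,3\}$ and $t\in[n\lambda,(n+1)\lambda]$,
$$S^r\mathcal J_\alpha g(t)=\int_{\alpha_n}^{\alpha_{n+1}}k_r(t,v)\,(Sg)(v)\,dv,\qquad|\partial_v^jk_r|\le C_j\lambda^{l-1-rl-j},\tag{10}$$
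where $k_r(t,v)=S(\partial_t)^r[\varphi(t/\lambda-n-1)\sigma(t-v)]$.

**Lemma 4.1.** *Let $q=q_{16\tau}$. Let $f\in C^{2l-2}(\mathbb R)$ be real and smooth away from $0$, with $|f^{(j)}(\xi)|\le C\beta e^{-c|\xi|}$ for $j\le2l$ and $\xi\ne0$. There is a real symmetric kernel $V$, commuting with the shift by $T$, such that $\|SVS^*\|\le C\beta(q/\Delta)^l$ and*
$$V(t,t')=0,\qquad(S^{-1}V)(t,t')=(S^{-1}f)(t-t')$$
*for all sampling instants $t,t'\in[0,\tau]$.*

*Proof.* See the Appendix. ∎

**Lemma 4.2.** *Let $S_1$ be an admissible polynomial, and let $v$ be real and even with $|\hat v|\le C\beta(1+|\omega|)^{-2l}$. There is a real even convolution kernel $V$ with $|\hat V|\le C\beta\Delta^{-2l}(1+|\omega|)^{-2l}$ such that, at all lags in $\Delta\mathbb Z$,*
$$V=v,\qquad S_1^{-1}V=0,\qquad S_1^{-1}VS_1^{-*}=0 .$$

*Proof.* Let $\zeta(\xi)$ be $(-1)^l\xi^{2l}/(2l)!$ multiplied by an even cutoff at scale $\Delta$, equal to $1$ near $0$ and supported in $(-\Delta/2,\Delta/2)$. Put
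$$Z=\sum_kv(k\Delta)\,\zeta(\cdot-k\Delta),\qquad V=S_1(\partial)S_1(-\partial)Z .$$
The three identities hold because $\zeta$ vanishes to order $2l$ at $0$. Poisson summation gives $|\sum_kv(k\Delta)e^{-\mathrm i\omega k\Delta}|\le C\beta/\Delta$. Integration by parts gives $(1+|\omega|)^{4l}|\hat\zeta|\le C\Delta^{1-2l}$. Together these bound $\hat V$. ∎

We will use the following observation. Suppose node 2 has no parent and is the only parent of node 1, with coupling $b_0$. The inputs
$$Q_2=S_2R_{22}S_2^*,\qquad Q_1=S_1R_{11}S_1^*-b_0^2R_{22}\tag{11}$$
produce prescribed autocovariances $R_{22},R_{11}$, provided they satisfy (1). The cross-covariance is then $R_{12}=b_0S_1^{-1}R_{22}$. If node 3 is a copy of node 1 with an independent input, then $R_{13}=b_0^2S_1^{-1}R_{22}S_1^{-*}$.

### B. A hidden reverse edge

Network A has $S_1=S_2=S$, $b_{12}=b$, $b_{21}=\beta$, and white inputs. With $\chi=S^2-b\beta$, we have $G_{21}=\beta/\chi$. From $Sx_1=bx_2+p_1$,
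$$R^A_{12}=bS^{-1}R^A_{22}+S^{-1}G_{21}^*,\qquad SR_{11}^AS^*-b^2R_{22}^A=I+O(\beta).$$
Also $SR_{22}^AS^*=I+O(\beta)$.

*The term $(\Delta/q)^l$.* Network B is A with the edge $1\to2$ deleted. Apply Lemma 4.1 to $f(\xi)=G_{21}(-\xi)/b$, and prescribe
$$R^B_{22}=R^A_{22}+V,\qquad R_{11}^B=R_{11}^A .$$
Then $R^B_{12}=bS^{-1}R_{22}^A+bS^{-1}V$, so all covariances of A and B agree at the sampling instants. The inputs (11) equal $I+O(\beta(q/\Delta)^l)$, and satisfy (1) for $\beta=c(\Delta/q)^l$. Thus $\beta_{\rm dir}\ge c(\Delta/q_{16\tau})^l$.

*The term $\Delta^{2l}$.* Here stationary inputs suffice. Define $b_0=b+(-1)^l\beta$ and a monic polynomial $S_1$ by
$$b_0S_1(s)=bS(s)+\beta S(-s).$$
The cross-spectrum of A is
$$\Phi^A_{12}=\frac{\beta S+b\overline S}{|\chi|^2}=\frac{b_0\Phi^\circ}{S_1},\qquad\Phi^\circ:=\frac{|S_1|^2}{|\chi|^2}.$$
Let B have the single edge $2\to1$ with coupling $b_0$, and polynomials $S_1$ and $S_2=S$. Apply Lemma 4.2 with $\hat v=\Phi_{22}^A-\Phi^\circ$. Prescribe $\Phi^B_{22}=\Phi^\circ+\hat V$ and $\Phi_{11}^B=\Phi_{11}^A$. The sampled covariances agree, and the inputs (11) equal $I+O(\beta\Delta^{-2l})$. Thus $\beta_{\rm dir}\ge c\Delta^{2l}$.

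### C. A hidden edge of the topology

*The case $l=1$.* Network A has white inputs and
$$S_1=S_3=S+\beta,\quad S_2=S+2\beta,\quad b_{12}=b_{32}=b,\quad b_{13}=b_{31}=\beta .$$
Passing to the variables $x_1\pm x_3$ gives
$$\Phi^A_{12}=\Phi^A_{32}=\frac{b\,\Phi^A_{22}}{S},\qquad\Phi^A_{13}=\frac{b^2+2\beta(1+\beta)}{|S|^2}\,\Phi^A_{22}.$$
Put $b_0=b+2\beta(1+\beta)/b$ and $\Phi^\circ=b\Phi_{22}^A/b_0$. These cross-spectra then equal $b_0\Phi^\circ/S$ and $b_0^2\Phi^\circ/|S|^2$.

Let B be the fork $1\leftarrow2\to3$, with couplings $b_0$ and all polynomials equal to $S$. Use Lemma 4.2 and (11) exactly as in the preceding case. The sampled laws agree for $\beta=c\Delta^2$, although nodes 1 and 3 are adjacent only in A.

*The case $T\in\Delta\mathbb Z$.* Let B be the chain $1\to2\to3$, with polynomials $S$ and couplings $b$. Let A have the additional edge $1\to3$ of strength $\beta$, and white inputs $p$. This edge adds $\beta g$ to $x_3$, where $g=S^{-2}p_1$.

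Take $\lambda=\Delta$ and drive B by the same inputs, except that $p_1$ is replaced by
$$p_1+\beta b^{-2}S^3\mathcal JS^{-2}p_1 .$$
This adds $\beta b^{-2}S^2\mathcal Jg$, $\beta b^{-1}S\mathcal Jg$ and $\beta\mathcal Jg$ to $x_1$, $x_2$ and $x_3$. At sampling instants these equal $0$, $0$ and $\beta g$, so the samples of A and B coincide.

By (10) and Schur's test, $\|S^3\mathcal JS^{-2}\|\le C\Delta^{-2l}$. The new input has period $\Delta$ and satisfies (1) for $\beta=c\Delta^{2l}$. In both cases, therefore, $\beta_{\rm top}\ge c\Delta^{2l}$.

### D. A finite record

Take white inputs and polynomials $S$. Compare the empty network with the $m-1$ networks having a single edge $j\to1$ of strength $\beta$.

Given $p_j$, the edge shifts $x_1$ by $\beta S^{-1}x_j$. On $[0,\tau]$, the same shift is produced by adding $S(\psi\,\beta S^{-1}x_j)$ to $p_1$, where $\psi$ is a smooth cutoff equal to $1$ on $[0,\tau]$. The expected energy of this function is at most $C\beta^2\tau$. By the Cameron–Martin formula, so is the Kullback–Leibler divergence from the empty network.

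Fano's inequality bounds the worst error probability from below by
$$1-\frac{C\beta^2\tau+\log2}{\log m}.$$
This exceeds $1/4$ for $m\ge3$ and $\beta=c\sqrt{(\log m)/\tau}$. Hence $\beta_{\rm dir}\ge\beta_{\rm top}\ge c\sqrt{(\log m)/\tau}$.

Taking the largest of the lower bounds completes the proofs of Theorems 3.1 and 3.2. ∎

## V. CONCLUSIONS

For sparse small-gain networks with broadband Gaussian cyclostationary inputs, point samples determine the directed graph only above a resolution limit. We have found this limit up to constant factors in the coupling strength and the record length. It depends on the arithmetic of $T/\Delta$, and it is worst when the sampler is locked to the cycle. Detuning the sampler, and recording enough periods, improves the floor from $\Delta^l$ to $\Delta^{2l}$.

The lower bounds rely on input power beyond the sampling rate, so they do not apply to band-limited inputs or ideally prefiltered measurements. The constants in Algorithm 1 are large, and it has not been tested numerically. For the undirected topology, we have not removed the factor $\varepsilon_2^{-\eta}$, nor proved the exponent $2l$ optimal when $l\ge2$ and $T/\Delta$ is not an integer.

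## VI. APPENDIX

### Proof of Lemma 3.1

*Fluctuations.* Let $y_j=(\sqrt\Delta\,x_j(k\Delta))_k$. Its covariance is at most $\kappa$ times the covariance under white inputs, whose entries are bounded by $C\Delta e^{-c|k-k'|\Delta}$. So its norm is at most $C$.

Every $\Gamma$ is a bilinear combination, with $\ell^1$-bounded coefficients, of at most $Cm^2\Lambda^2$ statistics $y_j^{\mathsf T}\mathcal Ky_{j'}$, where
$$\mathcal K_{kk'}=\Delta\int f^{(r)}_{v,\omega}(k\Delta)\,\overline{f^{(r')}_{v,\omega}(k'\Delta)}\,d\nu(v),\qquad r,r'\le l .$$
The density of $\nu$ is at most $2/\tau$. Hence $|\mathcal K_{kk'}|\le C\Lambda^{2l}\Delta/\tau$, and this entry vanishes unless $|k-k'|\Delta\le\Lambda$. It follows that
$$\|\mathcal K\|\le C\Lambda^{2l+1}/\tau,\qquad\|\mathcal K\|_F\le C\Lambda^{2l+1}/\sqrt\tau .$$

By the Hanson–Wright inequality [18], such a form in a Gaussian vector of bounded covariance is within $C(\|\mathcal K\|_F\sqrt x+\|\mathcal K\|x)$ of its mean, with probability at least $1-4e^{-x}$. Take $x=C\log(m\Lambda)$ and use a union bound. All deviations are then at most $C\Lambda^{4l}\sqrt{(\log m)/\tau}$. The means are at most $C\Lambda^{2l}$, which proves (c). It remains to compute $\mathbb E\Gamma$.

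*Splitting off the aliases.* Write
$$\Delta\sum_k\delta_{k\Delta}=1+w^{(l)},\qquad w(t)=\sum_{n\ne0}\Big(\frac{\Delta}{2\pi\mathrm in}\Big)^le^{2\pi\mathrm int/\Delta}.$$
Let $K^\dagger$ be the transpose of convolution by $K$. Then $z(M_i^\circ)=\sum_kp_k(u_k^\dagger f+a_k)$, where
$$a_k=G_{ik}^\dagger\big(w^{(l)}S^\circ(-\partial)f\big)-\sum_jb_j^\circ G_{jk}^\dagger\big(w^{(l)}f\big).$$
Define $a_k'$ in the same way for $M_j'$. By independence,
$$\mathbb E\Gamma=\sum_k\int\big\langle Q_k(u_k^\dagger f+a_k),\ u_k'^\dagger f+a_k'\big\rangle\,d\nu .\tag{12}$$

The identity $w^{(l)}g=\sum_r(-1)^r\binom lr\partial^{l-r}(wg^{(r)})$ and Lemma 2.1(a) give
$$\sum_k\|a_k\|_2\le C\Lambda^{2l}\operatorname{rms}(w)\le C\Lambda^{2l}\Delta^l ,\tag{13}$$
where rms is the root mean square over a period. The first inequality holds for any $\Delta$-periodic function in place of $w$. The products of $a_k$ with $a_k'$ in (12) therefore total at most $C\Lambda^{4l}\Delta^{2l}$.

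*The main term.* The envelope of $f$ varies on the scale $\Lambda$, so
$$\|K^\dagger f-K(\mathrm i\omega)f\|_2\le C\|K\|_*/\Lambda .$$
Also $K(\mathrm i\omega)$ varies by at most $\|K\|_*/\Lambda$ across a grid cell. The terms of (12) without aliases thus equal $\sum_ku_kD_k\overline{u_k'}$, up to the first error term in (5).

*The mixed terms.* The operators $Q_k$ commute with the shift by $T$. In a mixed term, moving the window by $JT$ is therefore equivalent to replacing $w$ by $w(\cdot+JT)$. Averaging over $J_1,\dots,J_l$ multiplies the $n$-th Fourier coefficient of $w$ by $\mu_n^l$, where
$$\mu_n=\frac1q\sum_{J=0}^{q-1}e^{2\pi\mathrm inJ\rho}.$$
By (13), part (a) follows once we show
$$\sum_{n\ne0}|\mu_n/n|^{2l}\le Cq^{-2l}.\tag{14}$$

This is clear for $q=1$. For $q\ge2$, put $\pi_n=\min\{1,(q\|n\rho\|_{\mathbb Z})^{-1}\}$. By (4), $\|n\rho\|_{\mathbb Z}\ge1/(2q)$ for $0<|n|\le q/2$. So on any block of $\lceil q/2\rceil$ consecutive integers, the points $n\rho$ are $1/(2q)$-separated modulo $1$. The sum of $\pi_n^2$ over such a block is therefore at most $C$.

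Now $|\mu_n|=|\sin\pi nq\rho|/(q|\sin\pi n\rho|)$, and $\|nq\rho\|_{\mathbb Z}\le|n|/q$. Hence
$$|\mu_n/n|\le C\pi_n/\max(q,|n|).$$
Summing over blocks proves (14).

*Part (b).* Consider the mixed terms $\langle Q_ku_k^\dagger f,a_k'\rangle$; the others are symmetric. Those with $k\ne i$ total at most $C\delta\Lambda^{2l}\Delta^l$, by Lemma 2.1(b) and (13). Since $j\ne i$ and $b'_{ji}=0$, the function $a_i'$ involves only off-diagonal entries of $G$. By Lemma 2.1(a), we may then integrate by parts $2l$ times instead of $l$. This gives $\|a_i'\|_2\le C\Lambda^{3l}\Delta^{2l}$ and proves (b). ∎

### Proof of Lemma 4.1

Choose $a$ with $|q/\Delta-a/T|\le1/(16\tau)$, and put
$$\lambda=T/a,\qquad\mu=1-q\lambda/\Delta .$$
Then $\lambda\asymp\Delta/q$ and $|\mu|\le\lambda/(16\tau)$. Every sampling instant $t\in[0,\tau]$ has the form
$$t=n\lambda+\mu t,\qquad n\in\mathbb Z,\quad|\mu t|\le\lambda/16 ,\tag{15}$$
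and in particular lies in $\mathcal E$. Let $e=S^{-1}f$.

*Reduction.* It suffices to construct a bounded kernel $Y$, invariant under $(t,t')\mapsto(t+\lambda,t'+\lambda)$, with three properties:

1. $S(\partial_t)Y(t,t')=0$ for $t\in\mathcal E$ and all $t'$.
2. $Y(t,t')=e(t-t')$ at pairs of sampling instants.
3. $\|S^2YS^*\|\le C\beta\lambda^{-l}$.

Indeed, put $V=SY+(SY)^*$. By property 1, $V$ vanishes on $\mathcal E\times\mathcal E$. The kernel $(SY)^*$ vanishes for all $t$ when $t'\in\mathcal E$, so $S^{-1}V=Y$ for such $t'$. Property 3 gives the norm bound, and $T$ is a multiple of $\lambda$.

*Construction.* The interpolant $\mathcal J[e(\cdot-t')]$ has property 1. By (9), at $t=n\lambda+\theta$ with $|\theta|\le\lambda/4$, it falls short of $e(t-t')$ by $r(\theta,t-t')$, where
$$r(\theta,\xi)=\int_0^\theta\sigma(y)f(\xi-y)\,dy .$$
This error varies rapidly with $t$. At pairs of sampling instants, however, $\theta$ can be computed from $t'$ and a slowly varying function of the lag. We use this to correct the error at small cost.

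Let $\vartheta$ be smooth and $\lambda$-periodic, with $\vartheta(t)=t$ on $[-\lambda/8,\lambda/8]$, $|\vartheta|\le\lambda/5$, and $|\vartheta^{(j)}|\le C_j\lambda^{1-j}$. Define
$$X(t,t')=r\big(\vartheta(t'+\mu(t-t')),\ t-t'\big),$$
$$\alpha_n(t')=n\lambda+\frac{\vartheta(t'+\mu(n\lambda-t'))}{1-\mu},$$
$$Y(\cdot,t')=\mathcal J[e(\cdot-t')]+\mathcal J_{\alpha(t')}[X(\cdot,t')].$$
The anchors satisfy $|\alpha_n-n\lambda|\le\lambda/4$ and $\alpha_{n+1}(t'+\lambda)=\alpha_n(t')+\lambda$. So $Y$ has the required periodicity and property 1.

Let $t,t'$ be sampling instants, with $n$ as in (15) for $t$. Since $t'\equiv\mu t'\pmod\lambda$, we get $X(t,t')=r(\mu t,t-t')$ and $\alpha_n(t')=n\lambda/(1-\mu)=t$. The second interpolant therefore supplies exactly the missing amount, which proves property 2.

*The norm.* Let
$$F(\xi)=\beta\big(e^{-c|\xi|}+\lambda^{-1}1_{|\xi|\le C\lambda}\big),$$
so that $\int F\le C\beta$. The second term accounts for the point mass in the distributional derivative $f^{(2l)}$. The estimates below hold uniformly for mollifications of $f$, so we may differentiate freely.

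For $|\theta|\le\lambda$ and $j+k\le2l$, differentiating the integral gives
$$|\partial_\theta^k\partial_\xi^jr|\le C\lambda^{l-k}F(\xi).$$
Since $|\mu|\le\lambda$, the chain rule yields
$$|\partial_t^j\partial_{t'}^kX|\le C\lambda^{l-k}F(t-t'),\qquad j+k\le2l .\tag{16}$$

Apply (10) with $r=2$ to both parts of $Y$, and then apply $S(\partial_{t'})$.

In the first part the anchors are fixed, so the derivatives fall on $f$. The result is at most $C\lambda^{-l}F(t-t')$.

In the second part, (10) and (16) bound the integral by $CF(t-t')$ before differentiation. Map $[\alpha_n(t'),\alpha_{n+1}(t')]$ affinely onto $[0,1]$. By (10), (16) and the bounds on $\vartheta$, each derivative in $t'$ then costs at most a factor $C/\lambda$. At most $2l$ derivatives of $X$ occur, so the result is again at most $C\lambda^{-l}F(t-t')$.

Schur's test now gives property 3. ∎
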